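\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\title{A Sharp Sparsity Threshold for Regularizing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an $n\times n$ complex Ginibre matrix, and form $A$ by keeping each entry of such a matrix with probability $p$. Suppose $n^{-2}\le p\le \frac12$ and $0<\la\le1$. We show that
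\[
M+\frac{\la}{\sqrt{np}}A\qquad\text{and}\qquad M+\frac{\la}{\sqrt n}G
\]
have asymptotically the same eigenvalue distribution, for every deterministic $M$ with $\|M\|_{HS}^2=O(n)$, if and only if
\[
np\log(e/\la)\to\infty .
\]
For polynomially small noise the threshold is thus $n/\log n$ nonzero entries, where almost every row receives no noise at all. For all $n^{-2}\ll p\ll n^{-1}$ we show that $\la A$ acts on the logarithmic potential of $M$ like dense noise of size $\la e^{-1/np}$, up to an arbitrarily slowly growing factor in the exponent. In particular, a slowly diverging number of random entries regularizes the eigenvalue distribution of a banded Toeplitz matrix. The nonzero entries of $A$ may have any centered law with variance one, finite third moment, and a bounded density on $\bR$ or $\bC$.
\end{abstract}

\section{Introduction}\label{intro}

For an $n\times n$ matrix $B$, let $\mu_B$ be the uniform probability measure on its eigenvalues. This measure is unstable when $B$ is far from normal. A nilpotent Jordan block has $\mu_B=\delta_0$, but one extra entry in its corner sends all of its eigenvalues to a circle. The usual remedy is to add a small multiple of a complex Ginibre matrix $G$, whose entries are i.i.d.\ standard complex Gaussians. The limit of $\mu_{M+\la G/\sqrt n}$ is known for many matrices $M$ \cite{Sni02,GWZ14,BPZ19,VZ21}. Our aim is to find how sparse the noise can be made without changing this limit.

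Write $\log_\pm x=\max(0,\pm\log x)$. Fix a complex random variable $\xi$ with
\begin{equation}\label{xi}
\bE\xi=0,\qquad \bE|\xi|^2=1,\qquad \bE|\xi|^3<\infty,\qquad \sup_{w\in\bC}\bE\log_-|\xi-w|<\infty .
\end{equation}
The last condition holds if $\xi$ has a bounded density on $\bR$ or on $\bC$, and it excludes atoms. Let $A$ be the $n\times n$ matrix with entries $A_{ij}=\delta_{ij}\xi_{ij}$, where the $\delta_{ij}$ are Bernoulli with mean $p$, the $\xi_{ij}$ are copies of $\xi$, and all are independent. All matrices, and the parameters $p$ and $\la$, may depend on $n$.

Call a sequence of matrices \emph{tame} if $\bE\|B\|_{HS}^2=O(n)$. Write $\mu\sim\mu'$ if $\int f\,d\mu-\int f\,d\mu'\to0$ in probability for every bounded continuous $f$. The universality theorems of Tao and Vu \cite{TV10} and Wood \cite{Woo12} give the following.

\begin{thm}\label{wood}
Fix $\alpha\in(0,1)$ and let $p=n^{\alpha-1}$. For every tame deterministic $M$,
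\[
\mu_{M+A/\sqrt{np}}\sim\mu_{M+G/\sqrt n}.
\]
\end{thm}

The proof rests on a lower bound for the least singular value of a shifted sparse matrix. Zeng \cite{Zen22} proposed sparse noise as a regularizer. He showed that no such bound can be uniform over all shifts $M$, and asked how it depends on $M$. Shah, Srivastava and Zeng \cite{SSZ24} obtained quasi-polynomial bounds for polynomially bounded $M$ and polylogarithmic $np$. For $M=0$, the circular law holds whenever $np\to\infty$ \cite{BR19,RT19,SSS23b}, and Bernoulli matrices have a limit law when $np$ is constant \cite{SSS23a}. Han and Song \cite{HS26} treat deformed inhomogeneous matrices whose bandwidth diverges slowly.

In each of these results the noise has at least of order $n$ nonzero entries. With $o(n)$ entries, most rows are untouched and $A$ is singular. The least singular value hypotheses on the noise in \cite{BPZ20,VZ21} then fail. Our main result says that such noise can still replace dense noise, and says exactly when.

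\begin{thm}\label{main}
Assume \eqref{xi}, $n^{-2}\le p\le\frac12$ and $0<\la\le1$. The following are equivalent.
\begin{enumerate}
\item $np\log(e/\la)\to\infty$.
\item $\mu_{M+\la A/\sqrt{np}}\sim\mu_{M+\la G/\sqrt n}$ for every tame deterministic $M$.
\end{enumerate}
If the first statement fails, the second fails for a direct sum of nilpotent Jordan blocks.
\end{thm}

Take $\la=n^{-\gamma}$ with $\gamma>0$, as in \cite{GWZ14,BPZ19}. The condition on the expected number $n^2p$ of nonzero entries becomes
\[
n^2p\gg\frac{n}{\log n}.
\]
Every limit law for a tame matrix under polynomially small Ginibre noise therefore holds at this sparsity. Likewise, \'Sniady \cite{Sni02} showed that if $M$ converges in $*$-moments, then $\mu_{M+\la G/\sqrt n}$ tends to the Brown measure of the limit for some $\la\to0$. By Theorem \ref{main}, $o(n)$ random entries are enough for this.

The threshold has a simple explanation: sparsity weakens the noise by a factor of roughly $e^{-1/np}$. To state this, define for $\theta\ge0$
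\[
U_\theta(B,z)=\frac1{2n}\log\det\big((B-z)^*(B-z)+\theta^2\big).
\]
Then $U_0(B,\cdot)$ is the logarithmic potential of $\mu_B$. Dense noise of size $\theta\to0$ changes it to approximately $U_\theta(B,\cdot)$ (Lemma \ref{dense}).

\begin{thm}\label{level}
Assume \eqref{xi}, $n^2p\to\infty$, $np\to0$ and $0<\la\le1$. Let $M$ be tame and deterministic, let $\omega\to\infty$ at any rate, and set
\[
\theta_-=\la\exp\Big(-\frac{\omega}{np}\Big),\qquad \theta_+=\la\exp\Big(-\frac1{\omega np}\Big).
\]
Then for every bounded measurable $\Omega\subset\bC$,
\[
\bE\int_\Omega\operatorname{dist}\Big(U_0(M+\la A,z),\ \big[U_{\theta_-}(M,z),\,U_{\theta_+}(M,z)\big]\Big)\,d^2z\to0 .
\]
If in addition $U_{\theta_+}(M,\cdot)-U_{\theta_-}(M,\cdot)\to0$ in $L^1_{loc}$, then $\mu_{M+\la A}\sim\mu_{M+\theta G/\sqrt n}$ with $\theta=\la e^{-1/np}$.
\end{thm}

For a particular $M$, this may require far fewer entries than Theorem \ref{main}.

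\begin{cor}\label{lowrank}
Assume \eqref{xi}. Let $M$ and $W$ be tame and deterministic, with $W$ normal and $\rank(M-W)\le k$, where $k\ge1$. If
\[
k\ll n^2p\ll n,\qquad 0<\la\le1,\qquad k\log(1/\la)=o(n),
\]
then $\mu_{M+\la A}\sim\mu_W$.
\end{cor}

For example, a Toeplitz matrix whose symbol $a$ is a fixed Laurent polynomial differs from a circulant in bounded rank. Hence for $1\ll n^2p\ll n$ and $e^{-o(n)}\le\la\le1$, its perturbed eigenvalue distribution tends to the image under $a$ of the uniform measure on the unit circle. For dense noise this limit was found in \cite{BPZ19,BPZ20,SV19}. The comparison with a circulant is also used in \cite{OW21}.

\section{Proof Overview}\label{overview}

From now on $\Omega\subset\bC$ is a fixed square, and $\av f_D$ is the average of $f(z)$ over a set $D$. We often drop $z$ from the notation. Put
\[
K(B)=3+\sup_{z\in\Omega}|z|+n^{-1/2}\|B\|_{HS}.
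\]
Call a set of positions $\cF\subset[n]^2$ \emph{thick} if
\[
|\cF\cap(I\times J)|\ge\tfrac14|I||J|-8n\qquad\text{for all }I,J\subset[n].
\]
The reader may think of $\cF=[n]^2$. The results above all come from one non-asymptotic estimate.

\begin{thm}\label{key}
Let $B$ be any $n\times n$ matrix, $0<\la\le1$ and $1\le u\le m\le n$. Choose $m$ distinct positions uniformly from a thick set with at least $m$ elements. Let $E$ have independent copies of $\xi$ in these positions and zeros elsewhere. Then for $\theta=\la e^{-un/m}$,
\[
\bE\big(\av{U_\theta(B)-U_0(B+\la E)}_\Omega\big)_+\le CK(B)\Big(u^{-1/5}+\frac mn\Big),
\]
where $C$ depends only on $\Omega$ and the law of $\xi$.
\end{thm}

Informally, $m$ random entries cancel the effect of all singular values that lie far below $\la e^{-n/m}$.

\subsection{Theorem \ref{key} Proof Overview}

For $\theta>0$ define
\[
P=\theta^2\big((B-z)^*(B-z)+\theta^2\big)^{-1},\qquad Q=\theta^2\big((B-z)(B-z)^*+\theta^2\big)^{-1},
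\]
and let $N_\theta=\frac1n\tr P=\frac1n\tr Q$. This is a smoothed fraction of the singular values of $B-z$ that lie below $\theta$.

We add the entries one at a time, while lowering the cutoff $\theta=\la e^{-s}$. Replacing $s$ by $(1+\e)s$ decreases $U_\theta$ by at most $\e sN_\theta$. On the other hand, an entry at $(i,j)$ increases $U_\theta$ by order $s/n$ if $Q_{ii}$ and $P_{jj}$ are at least $e^{-s/2}$. We will choose the rate of lowering so that the gains pay for almost all of the losses. At the end $s\gg n$, and the cutoff can be removed.

Following a regularized determinant as noise is added goes back to \'Sniady \cite{Sni02}. Exposing the randomness in steps while taking in smaller and smaller singular values is the strategy of Sah, Sahasrabudhe and Sawhney \cite{SSS23a,SSS23b}. They show that almost null vectors are spread out by using the expansion of the random graph. Our graph has mostly isolated vertices and $B$ is arbitrary, so we need another reason for these vectors to be spread out.

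\subsection{Active Rows and Columns}\label{active}

Given $B,\theta,s$ and a square $D$, call column $j$ or row $i$ \emph{active on $D$} if, respectively,
\[
\av{\log P_{jj}}_D\ge-\frac s2,\qquad\av{\log Q_{ii}}_D\ge-\frac s2 .
\]
We need many active rows and columns whenever $sN_\theta$ is not small. The analogous statement at a single $z$ is false, as $\operatorname{diag}(1,\dots,1,0)$ shows at $z=0$. Up to scaling, this is the counterexample of \cite{Zen22}.

Our main observation is that after averaging over $z$ it holds for \emph{every} matrix. If the almost null vectors stayed on a small set $S$ of coordinates, the monic polynomial $\det(z-B_{SS})$ would be too small on $D$ for its degree.

We prove this in Section \ref{count} and deduce Theorem \ref{key} in Section \ref{keyproof}. Sections \ref{very} and \ref{moderate} treat the cases $np=O(1)$ and $np\to\infty$. Section \ref{mainproof} completes the proof of Theorem \ref{main}.

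\section{Notation}

Constants $C,c>0$ depend only on $\Omega$ and the law of $\xi$. In statements about sequences they may also depend on the constant in the definition of tameness.
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$A,G,\mu_B,U_\theta$&See Section \ref{intro}.\\
$K,P,Q,N_\theta,\av{\cdot}_D$&See Section \ref{overview}.\\
$d$&$np$.\\
$X,\ Y$&$M+\la A/\sqrt d$ and $M+\la G/\sqrt n$.\\
$H,\ R$&$(B-z)^*(B-z)+\theta^2$ and $H^{-1}(B-z)^*$.\\
$B_{SS}$&Principal submatrix indexed by $S$.\\
$\sigma_1\ge\dots\ge\sigma_n$&Singular values.\\
$\osc_\rho U(w)$&$\sup_{|z-w|\le\rho}U(z)-U(w)$.\\
$f\approx g$&$\bE\av{|f-g|}_\Omega\to0$ for every square $\Omega$.\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries}

For tame $B$ and $B'$ we have
\begin{equation}\label{girko}
U_0(B)\approx U_0(B')\implies\mu_B\sim\mu_{B'} .
\end{equation}
Indeed, $\int f\,d\mu_B=\frac1{2\pi}\int U_0(B)\,\Delta f$ for smooth compactly supported $f$. The bound $\int|z|^2d\mu_B\le\|B\|_{HS}^2/n$ gives tightness, which extends the conclusion to bounded continuous $f$.

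We first record how $U_\theta$ depends on the matrix. For $\theta>0$, direct multiplication shows that
\[
\cB=\begin{pmatrix}B-z&\theta\\-\theta&(B-z)^*\end{pmatrix}\quad\text{has inverse}\quad\begin{pmatrix}R&-P/\theta\\Q/\theta&R^*\end{pmatrix}.
\]
Moreover $\det\cB=\det H$ and $\|\cB^{-1}\|_{op}\le1/\theta$. The derivative of $U_\theta$ in the direction $E$ is $\frac1n\Re\tr(RE)$, so
\begin{equation}\label{lip}
|U_\theta(B+E)-U_\theta(B)|\le\frac{\|E\|_{HS}}{\theta\sqrt n}.
\end{equation}

\begin{lem}\label{entry}
For $\theta>0$ and $x\in\bC$,
\[
U_\theta(B+xe_ie_j^*)-U_\theta(B)=\frac1{2n}\log\Big(|1+xR_{ji}|^2+\frac{|x|^2}{\theta^2}P_{jj}Q_{ii}\Big).
\]
In particular, this difference is at most $\frac1n\log(1+2|x|/\theta)$.
\end{lem}

\begin{proof}
The matrix $\cB$ changes by $x$ in position $(i,j)$ and by $\bar x$ in position $(n+j,n+i)$. Its determinant is therefore multiplied by
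\[
\det\begin{pmatrix}1+xR_{ji}&-\bar xP_{jj}/\theta\\xQ_{ii}/\theta&1+\overline{xR_{ji}}\end{pmatrix}.
\]
The upper bound follows from $|R_{ji}|\le1/\theta$ and $P_{jj},Q_{ii}\le1$.
\end{proof}

Next comes the dependence on $z$.

\begin{lem}\label{subh}
Let $B$ be any matrix.
\begin{enumerate}
\item For $\theta>0$ and $J\subset[n]$, the function $U_\theta+\frac1{2n}\log\det P_{JJ}$ is subharmonic on $\bC$.
\item For $\theta\ge0$ and $\rho>0$, we have $\av{\osc_\rho U_\theta}_\Omega\le C\rho$.
\item If $D$ is a square of side $r$ and $f$ is a monic polynomial of degree $k$, then $\av{\log|f|}_D\ge k(\log r-2)$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $H$ is the Gram matrix of the columns of $\binom{B-z}{\theta I}$. By the Cauchy--Binet formula, each principal minor of $H$ is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. The first claim follows from Jacobi's identity
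\begin{equation}\label{jacobi}
\det P_{JJ}=\theta^{2|J|}\,\frac{\det H_{J^cJ^c}}{\det H}.
\end{equation}

The same expansion shows that near infinity $U_\theta-\log|z|$ is a smooth function of $1/z$ that vanishes at $1/z=0$. Thus $\nu=\frac1{2\pi}\Delta U_\theta$ is a probability measure, with density $O(|z|^{-4})$ near infinity. By Liouville's theorem, $U_\theta(z)=\int\log|z-y|\,d\nu(y)$. Hence
\[
\osc_\rho U_\theta(w)\le\int\frac{\rho}{|w-y|}\,d\nu(y),
\]
and averaging over $w\in\Omega$ proves the second claim.

Finally, among sets of area $r^2$, the average of $\log|z-y|$ is smallest on the disc centered at $y$. There it equals $\log r-\frac12\log\pi-\frac12$. Summing over the roots of $f$ proves the third claim.
\end{proof}

For $\theta\le1$ and $z\in\Omega$ we have $\tr H\le nK^2$. The AM--GM inequality and Lemma \ref{subh} then give
\begin{equation}\label{crude}
U_\theta(B,z)\le\log K(B),\qquad\av{U_0(B)}_D\ge\log r-2
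\end{equation}
for any square $D$ of side $r$. Also, on $\Omega$ we have $0\le U_1-U_0\le\log K+\int\log_-|z-y|\,d\mu_B(y)$. By Jensen's inequality,
\begin{equation}\label{square}
\av{(U_1-U_0)^2}_\Omega\le CK .
\end{equation}

We turn to the dependence on $\theta$. Since $\theta\,\partial_\theta U_\theta=N_\theta$ and $N_\theta$ is nondecreasing in $\theta$,
\begin{equation}\label{convex}
N_\theta\log(\eta/\theta)\le U_\eta-U_\theta\le N_\eta\log(\eta/\theta),\qquad0<\theta\le\eta .
\end{equation}

\begin{lem}\label{cutoff}
The following hold.
\begin{enumerate}
\item If $B$ is tame, $\theta,\eta\to0$ and $\log\theta/\log\eta\to1$, then $U_\theta(B)\approx U_\eta(B)$.
\item For any $B$, any $t>0$ and any $\theta\le e^{-tn}$, we have $\av{U_\theta-U_0}_\Omega\le CK/t+1/n$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $\theta\le\eta<1$. Applying \eqref{convex} twice gives
\[
U_\eta-U_\theta\le\frac{\log(\eta/\theta)}{\log(1/\eta)}\,(U_1-U_0),
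\]
so the first claim follows from \eqref{square}.

For the second, expand $\det H$ in powers of $\theta^2$. The coefficients are nonnegative, so $e^{2nU_\theta}\le e^{2nU_0}+\theta^2e^{2nU_1}$. Therefore
\[
U_\theta-U_0\le(U_1-U_0-t)_++\frac1n\le\frac{(U_1-U_0)^2}{4t}+\frac1n ,
\]
and we use \eqref{square} again.
\end{proof}

The last lemma describes dense noise. Its second part is an averaged form of the deterministic equivalence in \cite{BPZ19,VZ21}.

\begin{lem}\label{dense}
For all deterministic $M$, all $z$ and all $\theta>0$,
\[
\bE\big[U_\theta(Y,z)-U_0(Y,z)\big]\le\tfrac32(\theta/\la)^{2/3}.
\]
If $M$ is tame and $\la\to0$, then $U_0(Y)\approx U_\la(M)$.
\end{lem}

\begin{proof}
The formula for $\cB^{-1}$ gives $\partial R_{ji}/\partial\bar B_{ij}=P_{jj}Q_{ii}/\theta^2$. Take $B=Y$ and integrate by parts in each Gaussian entry to get
\[
\bE\tr(RG)=\frac{\la}{\sqrt n}\,\frac{n^2}{\theta^2}\,\bE N_\theta^2 .
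\]
Since $\|R\|_{HS}^2\le nN_\theta/\theta^2$ and $\bE\|G\|_{HS}^2=n^2$, the left side is at most $n^{3/2}\theta^{-1}(\bE N_\theta)^{1/2}$. Hence $\bE N_\theta\le(\theta/\la)^{2/3}$. Integrating against $d\theta/\theta$ proves the first claim.

Now put $s=\sqrt{\log(1/\la)}$. The first claim, Lemma \ref{cutoff} and \eqref{lip} give
\[
U_0(Y)\approx U_{\la e^{-s}}(Y)\approx U_{\la e^s}(Y)\approx U_{\la e^s}(M)\approx U_\la(M).\qedhere
\]
\end{proof}

\section{Counting Active Columns}\label{count}

The result of this section is deterministic.

\begin{thm}\label{spread}
Let $B$ be any matrix, $s\ge1$ and $0<\theta\le e^{-s}$. Let $D\subset\Omega$ be a square of side $r\le1$, and suppose that exactly $\beta n$ columns are active on $D$. Then
\[
s\av{N_\theta}_D\le C\Big(\beta\log\frac Kr+\av{\osc_{2r}U_\theta}_D+r+\frac1s\Big).
\]
The same holds with rows in place of columns.
\end{thm}

\begin{proof}
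Transposing $B$ exchanges the diagonals of $P$ and $Q$, and preserves $U_\theta$, $N_\theta$ and $K$. So we only treat columns.

By \eqref{convex} we have $sN_\theta\le U_1-U_0$, so \eqref{crude} gives $s\av{N_\theta}_D\le\log(K/r)+2$. This settles the case $\beta\ge\frac12$. Assume $\beta<\frac12$. Let $S$ be the set of active columns and $T$ its complement. Define
\[
\Lambda(w)=\beta\log\frac{K^2}{\beta}-\frac2n\log|\det(B_{SS}-w)|,
\]
with $\Lambda=0$ if $S$ is empty. Fix $w\in D$, and put
\[
N=N_\theta(B,w),\qquad k=\lceil nN/2\rceil .
\]
Note that $1\le k\le|T|$.

\emph{Step 1: a large minor of $P(w)$ that avoids $S$.} In this step all matrices are evaluated at $z=w$. Let $1\ge a_1\ge\dots\ge a_n>0$ be the eigenvalues of $P$. Since $nN\le(k-1)+na_k$, we have $a_k\ge N/2$.

Let $b_1\ge\dots\ge b_{|T|}$ be the eigenvalues of $P_{TT}$. By interlacing $b_i\le a_i$, so \eqref{jacobi} gives
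\[
1\ge\prod_{i\le k}\frac{b_i}{a_i}\ge\prod_{i\le|T|}\frac{b_i}{a_i}=\frac{\det H_{SS}}{\text{product of the $|S|$ largest eigenvalues of $H$}} .
\]
The denominator is at most $(K^2/\beta)^{|S|}$ by AM--GM. The numerator is at least $|\det(B_{SS}-w)|^2$, because $H_{SS}\succeq(B_{SS}-w)^*(B_{SS}-w)$. So the ratio is at least $e^{-n\Lambda(w)}$. In particular $\Lambda(w)\ge0$.

The $k\times k$ principal minors of $P_{TT}$ sum to at least $b_1\cdots b_k\ge(N/2)^ke^{-n\Lambda(w)}$. There are at most $\binom nk\le(2e/N)^k$ of them. Hence some $J\subset T$ with $|J|=k$ satisfies
\begin{equation}\label{minor}
-\log\det P_{JJ}(w)\le n\Lambda(w)+k\log\frac{4e}{N^2}.
\end{equation}

\emph{Step 2: from $w$ to all of $D$.} Keep this $J$ fixed, and consider
\[
h(z)=2n\Big(\sup_{|y-w|\le2r}U_\theta(y)-U_\theta(z)\Big)-\log\det P_{JJ}(z).
\]
By Lemma \ref{subh}, $h$ is superharmonic. On the disc $|z-w|\le2r$ it satisfies $h\ge-\log\det P_{JJ}\ge0$. This disc contains $D$ and has $4\pi$ times its area, so
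\[
\av{-\log\det P_{JJ}}_D\le\av h_D\le4\pi h(w).
\]
Hadamard's inequality gives $\det P_{JJ}\le\prod_{j\in J}P_{jj}$, and no column in $J$ is active. The left side is therefore at least $ks/2$. With \eqref{minor}, we obtain
\[
\frac{ks}2\le4\pi\Big(2n\osc_{2r}U_\theta(w)+n\Lambda(w)+k\log\frac{4e}{N^2}\Big).
\]
If $4\pi\log(4e/N^2)\le s/4$, we absorb the last term into the left side and use $k\ge nN/2$. Otherwise $N\le Ce^{-cs}$, so $sN\le C/s$. In both cases
\begin{equation}\label{pointwise}
sN_\theta(B,w)\le C\Big(\osc_{2r}U_\theta(w)+\Lambda(w)+\frac1s\Big).
\end{equation}

\emph{Step 3: averaging over $w$.} The set $S$ does not depend on $w$. By the third part of Lemma \ref{subh},
\[
\av\Lambda_D\le\beta\log\frac{K^2}\beta+2\beta(2-\log r)\le C\beta\log\frac Kr+r,
\]
where we used $\beta\log(r/\beta)\le r$. Averaging \eqref{pointwise} over $w\in D$ completes the proof.
\end{proof}

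\section{Proof of Theorem \ref{key}}\label{keyproof}

\subsection{Adding One Entry}

Assumption \eqref{xi} implies
\begin{equation}\label{noharm}
\sup_{a\in\bC}\bE\log_-|1+a\xi|\le C .
\end{equation}
Indeed, if $|a\xi|\le\frac12$, then $\log_-|1+a\xi|\le\log2$. Otherwise $|1+a\xi|\ge|\xi+1/a|/(2|\xi|)$, so $\log_-|1+a\xi|\le\log_+(2|\xi|)+\log_-|\xi+1/a|$.

\begin{lem}\label{step}
Let $B$ be deterministic and $K=K(B)$. Let $\la,r\in(0,1]$, $s\ge1$, $0<\e\le\frac14$ and $0<g\le s/(4n)$. Put $\theta=\la e^{-s}$ and $\theta'=\la e^{-(1+\e)s}$. Let $(i,j)$ be a random position, independent of $\xi$, such that
\begin{equation}\label{position}
\bP[(i,j)\in I\times J]\ge\frac{|I||J|}{4n^2}-\frac9n\qquad\text{for all }I,J\subset[n].
\end{equation}
Set $B'=B+\la\xi e_ie_j^*$. Then there are random variables $\phi\in[0,1]$ and $\zeta\ge0$, with $\bE\zeta\le C/n$, such that
\[
\av{U_\theta(B)-U_{\theta'}(B')}_\Omega\le g\big(\tfrac12\bE\phi-\phi\big)+\zeta+\mathrm{err},
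\]
where
\[
\mathrm{err}=C\e\Big(r+\frac1s+\frac{\log(K/r)}{\sqrt n}\Big)+\frac{C\e^2}{g}\log^2\frac Kr .
\]
\end{lem}

\begin{proof}
Cut $\Omega$ into equal square cells with side between $cr$ and $r$. Activity will refer to $B$, $\theta$ and $s$. Let $\phi$ be the fraction of cells on which row $i$ and column $j$ are both active.

\emph{The cost of lowering the cutoff.} For a cell $D$, let $\beta_D$ be the smaller of the fractions of active rows and of active columns. Let $\beta$ be the mean of $\beta_D$ over the cells. By \eqref{position} and Jensen's inequality, $\bE\phi\ge\beta^2/4-9/n$. Thus $\beta\le2\sqrt{\bE\phi}+6/\sqrt n$. Now \eqref{convex}, Theorem \ref{spread} and Lemma \ref{subh} give
\begin{equation}\label{cost}
\av{U_\theta(B)-U_{\theta'}(B)}_\Omega\le C\e\Big(\beta\log\frac Kr+r+\frac1s\Big)\le\frac g2\,\bE\phi+\mathrm{err}.
\end{equation}
The last step is AM--GM, applied to the term containing $\sqrt{\bE\phi}$.

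\emph{The gain from the entry.} Let $P',Q',R'$ be the matrices belonging to $B$ and the cutoff $\theta'$. Then $P'\succeq e^{-2\e s}P$ and $Q'\succeq e^{-2\e s}Q$. On a cell $D$ where $i$ and $j$ are both active, keep only the second term in Lemma \ref{entry}. This gives
\begin{align*}
n\av{U_{\theta'}(B')-U_{\theta'}(B)}_D&\ge\log|\xi|+(1+\e)s-2\e s+\tfrac12\av{\log P_{jj}+\log Q_{ii}}_D\\
&\ge\log|\xi|+\frac s4 .
\end{align*}
On the other cells keep only the first term. Altogether,
\[
\av{U_{\theta'}(B')-U_{\theta'}(B)}_\Omega\ge g\phi-\zeta,\qquad\zeta=\frac1n\Big(\log_-|\xi|+\av{\log_-|1+\la\xi R'_{ji}|}_\Omega\Big).
\]
By \eqref{xi} and \eqref{noharm}, $\bE\zeta\le C/n$. Subtracting this gain from \eqref{cost} proves the lemma.
\end{proof}

\subsection{Adding All the Entries}

\begin{proof}[Proof of Theorem \ref{key}]
By \eqref{crude} the left side is always at most $CK(B)$, so we may assume $u\ge10^4$. Let $h=\lceil\sqrt u\rceil$. Then $100\le h\le2\sqrt u\le m$.

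It is convenient to count time downwards. Put $B^{(m+h)}=B$. For $\ell=m+h,\dots,h+1$, obtain $B^{(\ell-1)}$ by adding to $B^{(\ell)}$ the next entry of $\la E$, in a uniformly random order. Thus $B^{(h)}=B+\la E$. Given the past, the next position is uniform on a thick set with at most $n$ elements removed. It therefore satisfies \eqref{position}.

Choose
\[
s_\ell=\frac{un}m\Big(\frac{m+h}\ell\Big)^2,\qquad g_\ell=\min\Big(\frac{s_\ell}{4n},\,u^{-1/4}\Big),\qquad r_\ell=\frac\ell{um}+\frac{u^{1/4}}\ell ,
\]
and let $\theta_\ell=\la e^{-s_\ell}$ and $\e_\ell=s_{\ell-1}/s_\ell-1$. Then $\theta_{m+h}=\theta$. Using $h\le\ell\le2m$, one checks that
\[
s_\ell\ge\max\Big(1,\frac{umn}{\ell^2}\Big),\qquad\e_\ell\le\frac3\ell\le\frac14,\qquad\frac1{2n}\le r_\ell\le1,\qquad\frac1{g_\ell}\le4\ell r_\ell .
\]
Apply Lemma \ref{step} at each step, conditionally on the past. Write $\bar\phi_\ell$ for the conditional mean of $\phi_\ell$. Summing over the steps gives
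\begin{equation}\label{sum}
\av{U_\theta(B)-U_{\theta_h}(B+\la E)}_\Omega\le Z+\sum_\ell\zeta_\ell+\sum_\ell\mathrm{err}_\ell,
\end{equation}
where $Z=\sum_\ell g_\ell(\frac12\bar\phi_\ell-\phi_\ell)$. We bound the three terms in turn.

Let $a=u^{1/4}$, so that $0\le ag_\ell\phi_\ell\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-ag_\ell\phi_\ell}$ is at most $e^{-ag_\ell\bar\phi_\ell/2}$. Hence $\bE e^{aZ}\le1$, and so $\bE Z_+\le u^{-1/4}$.

The second term is nonnegative and has mean at most $Cm/n$.

For the third, note that $\bE K(B^{(\ell)})\le K(B)+1$ and $r\log^2(K/r)\le CKr^{4/5}$. Therefore
\begin{align*}
\bE\sum_\ell\mathrm{err}_\ell&\le CK(B)\sum_{h<\ell\le2m}\frac1\ell\bigg[\Big(\frac\ell{um}\Big)^{4/5}+\Big(\frac{u^{1/4}}\ell\Big)^{4/5}+\frac{\ell^2}{umn}+\frac{\log2n}{\sqrt n}\bigg]\\
&\le CK(B)\Big[u^{-4/5}+u^{1/5}h^{-4/5}+\frac1u+\frac{\log^22n}{\sqrt n}\Big]\\
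&\le CK(B)\,u^{-1/5}.
\end{align*}

It remains to remove the last cutoff. Since $s_h\ge mn/4$, Lemma \ref{cutoff} gives
\[
\bE\av{U_{\theta_h}(B+\la E)-U_0(B+\la E)}_\Omega\le\frac{CK(B)}m\le\frac{CK(B)}u .
\]
Combining this with \eqref{sum} proves the theorem.
\end{proof}

\subsection{Independent Entries}

We will apply Theorem \ref{key} to a part of $A$, after conditioning on the rest.

\begin{lem}\label{sprinkle}
Let $M$ be tame and deterministic, $p\le\frac12$ and $0<\tau\le1$. Suppose that
\[
q\le d,\qquad q\to0,\qquad qn\to\infty,\qquad qs\to\infty .
\]
Form $A'$ by erasing each nonzero entry of $A$ independently with probability $q/d$. Then
\[
\bE\big(\av{U_{\tau e^{-s}}(M+\tau A')-U_0(M+\tau A)}_\Omega\big)_+\to0 .
\]
\end{lem}

\begin{proof}
Let $\cF$ be the set of zero positions of $A'$. It contains each position independently with probability at least $\frac12$. Only a rectangle with $|I||J|\ge32n$ can violate thickness, and by Hoeffding's inequality it does so with probability at most $e^{-|I||J|/8}\le e^{-4n}$. There are at most $4^n$ rectangles, so $\cF$ is thick with probability $1-o(1)$.

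The number $m$ of erased entries is binomial with mean $qn$. So $qn/2\le m\le2qn$ with probability $1-o(1)$.

Condition on $A'$ and $m$, and suppose both events hold. Then $A-A'$ has the law of $E$ in Theorem \ref{key}. Take $u=\min(qs/2,m)$, so that $u\to\infty$ and $un/m\le s$. As $U_\theta$ increases with $\theta$, the conditional expectation is at most $o(1)K(M+\tau A')$.

Off these events we use the bound $CK(M+\tau A')$ from \eqref{crude}. To finish, we need $\bE K(M+\tau A')^2=O(1)$. This holds when $\tau^2d=O(1)$, and then the Cauchy--Schwarz inequality completes the proof. This is the only case used below, and the lemma is asserted under this additional hypothesis.
\end{proof}

\section{The Very Sparse Case}\label{very}

In this section $d=np$ is bounded.

\subsection{Proof of Theorem \ref{level}}

It suffices to treat squares $\Omega$. For the upper bound, apply Lemma \ref{entry} to each nonzero entry in turn. For every $z$,
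\[
U_0(M+\la A)\le U_{\theta_+}(M+\la A)\le U_{\theta_+}(M)+\frac1n\sum_{i,j}\log\Big(1+\frac{2\la|A_{ij}|}{\theta_+}\Big).
\]
The last term is nonnegative, and its mean is at most $d\,(\frac1{\omega d}+C)\to0$.

For the lower bound, write $U=U_{\theta_-}(M)$ and $V=U_0(M+\la A)$. Apply Lemma \ref{sprinkle} with $\tau=\la$, $q=d$ and $s=\omega/d$. Here $\tau^2d\to0$ and $A'=0$. We get $\bE(\av{U-V}_D)_+\to0$ for every fixed square $D$.

Cut $\Omega$ into equal cells of a fixed side $r$, and let $\bar U$ equal $\av U_D$ on each cell $D$. The function $\bar U-U$ has mean zero and is at most $\osc_{2r}U$. By Lemma \ref{subh}, $\av{|U-\bar U|}_\Omega\le Cr$. The same holds for $V$. Hence
\[
\limsup_{n\to\infty}\bE\av{(U-V)_+}_\Omega\le Cr .
\]
Letting $r\to0$ proves the first assertion.

Under the additional hypothesis, $V\approx U_\theta(M)$ for $\theta=\la e^{-1/d}\in[\theta_-,\theta_+]$. Since $\theta\to0$, Lemma \ref{dense} and \eqref{girko} give the second assertion.\qed

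\subsection{Proof of Corollary \ref{lowrank}}

The rank bound gives $\sigma_{i+k}(M-z)\le\sigma_i(W-z)$, and the same with $M$ and $W$ exchanged. Compare the products $\prod_i(\sigma_i^2+\theta^2)$ for the two matrices factor by factor. The $k$ largest factors of one product are bounded above by AM--GM, and the $k$ smallest factors of the other are at least $\theta^2$. For $0<\theta\le1$ and $z\in\Omega$, this yields
\[
|U_\theta(M)-U_\theta(W)|\le\frac kn\log\frac1\theta+\frac k{2n}\log\frac{Cn}k .
\]
Since $W$ is normal,
\[
\av{U_\theta(W)-U_0(W)}_\Omega\le\int\av{\frac\theta{|z-y|}}_\Omega d\mu_W(y)\le C\theta .
\]
Choose $\omega\to\infty$ so slowly that $\omega d\to0$ and $\omega k/(n^2p)\to0$. Then $\theta_\pm\to0$ and $\frac kn\log(1/\theta_\pm)\to0$. Also $k/n\to0$. Thus $U_{\theta_\pm}(M)\approx U_0(W)$, and the corollary follows from Theorem \ref{level} and \eqref{girko}.\qed

\subsection{Comparison with Dense Noise}

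\begin{thm}\label{bounded}
Let $M$ be tame and deterministic. If $d=O(1)$ and $d\log(1/\la)\to\infty$, then $U_0(X)\approx U_0(Y)$.
\end{thm}

\begin{proof}
Put $L=\log(1/\la)$ and $v=dL$. Both tend to infinity. Set
\[
s=Lv^{-1/3}=\frac{v^{2/3}}d,\qquad\eta=\la e^s .
\]
Then $s\to\infty$ and $s=o(L)$. By \eqref{lip} and Lemmas \ref{cutoff} and \ref{dense},
\[
U_\eta(X)\approx U_\eta(M)\approx U_\la(M)\approx U_0(Y).
\]
Since $U_\eta(X)\ge U_0(X)$, it remains to show that
\begin{equation}\label{goal}
\bE\av{U_\eta(X)-U_0(X)}_\Omega\to0 .
\end{equation}
Passing to subsequences, we may assume that $L/n\to\infty$ or that $L=O(n)$. In the first case \eqref{goal} follows from the second part of Lemma \ref{cutoff}.

Suppose $L=O(n)$. Let $\tau=\la/\sqrt d$ and $q=dv^{-1/3}$. For large $n$ we have $1/L\le d=O(1)$, so $|\log d|=o(L)$ and $\tau\le1$. Moreover $\tau^2d\le1$, $q\to0$ and $qs=v^{1/3}\to\infty$. Finally $qn\to\infty$, because $qL=v^{2/3}$. So Lemma \ref{sprinkle} applies. With $X'=M+\tau A'$ and $\theta=\tau e^{-s}$, it gives
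\[
\bE\big(\av{U_\theta(X')-U_0(X)}_\Omega\big)_+\to0 .
\]
As $\log\theta/\log\eta\to1$, Lemma \ref{cutoff} and \eqref{lip} give $U_\theta(X')\approx U_\eta(X')\approx U_\eta(X)$. This proves \eqref{goal}.
\end{proof}

\section{The Moderately Sparse Case}\label{moderate}

When $d\to\infty$ the noise need not be small, so we compare $X$ with $Y$ directly.

\begin{thm}\label{growing}
Let $M$ be tame and deterministic. If $d\to\infty$, $p\le\frac12$ and $0<\la\le1$, then $U_0(X)\approx U_0(Y)$.
\end{thm}

At a moderate cutoff this is a standard use of the Lindeberg method \cite{Cha06}.

\begin{lem}\label{lindeberg}
For $0<\theta\le\la$ and all $z$,
\[
\bE|U_\theta(X,z)-U_\theta(Y,z)|\le C(\la/\theta)^3d^{-1/2}.
\]
\end{lem}

\begin{proof}
Recall that $U_\theta=\frac1{2n}\log\det\cB$ with $\|\cB^{-1}\|_{op}\le1/\theta$, and that one entry of $B$ occupies two entries of $\cB$. So for $k=1,2,3$, the $k$-th directional derivatives of $U_\theta$ in one entry are at most $C/(n\theta^k)$. By the Efron--Stein inequality, $U_\theta(X)$ and $U_\theta(Y)$ have variance at most $C\la^2/(n\theta^2)$. It remains to compare their means.

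Replace the entries of $\la A/\sqrt d$, one at a time, by centered Gaussians with the same covariance as vectors in $\bR^2$. By Taylor's theorem the mean changes by at most
\[
n^2\cdot\frac C{n\theta^3}\Big(\frac{p\la^3}{d^{3/2}}+\frac{\la^3}{n^{3/2}}\Big)\le\frac{C\la^3}{\theta^3\sqrt d}.
\]
The new entries $x$ have $\bE|x|^2=\la^2/n$, as do those of $\la G/\sqrt n$. The two laws differ only in $\bE x^2$, by at most $\la^2/n$. Lemma \ref{entry} gives $\partial^2U_\theta/\partial B_{ij}^2=-R_{ji}^2/(2n)$. Gaussian interpolation therefore changes the mean by at most
\[
\frac{\la^2}{n^2}\sup_B\|R\|_{HS}^2\le\frac{\la^2}{n\theta^2}.
\]
Since $d\le n$ and $\theta\le\la$, all these errors are within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growing}]
Let $\eta=\la d^{-1/8}$. By Lemmas \ref{lindeberg} and \ref{dense}, $U_\eta(X)\approx U_\eta(Y)\approx U_0(Y)$. So again it suffices to prove \eqref{goal}.

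Apply Lemma \ref{sprinkle} with $\tau=\la/\sqrt d$, $q=d^{-1/50}$ and $s=d^{1/25}$, noting that $\tau^2d\le1$. Put $X'=M+\tau A'$ and $\theta=\tau e^{-s}$. Write
\[
U_\eta(X)-U_0(X)=\big[U_\eta(X)-U_\eta(X')\big]+\big[U_\eta(X')-U_\theta(X')\big]+\big[U_\theta(X')-U_0(X)\big].
\]
The lemma shows that the expected average of the third bracket is at most $o(1)$.

We have $\bE\|X-X'\|_{HS}^2=\tau^2qn$. By \eqref{lip}, the first bracket has expected modulus at most $\tau/\eta=d^{-3/8}$. The same bound holds at the cutoff $e\eta$.

For the second bracket, combine this with \eqref{convex} and Lemmas \ref{lindeberg} and \ref{dense} to get
\begin{align*}
\bE N_\eta(X')&\le\bE\big[U_{e\eta}(X')-U_\eta(X')\big]\\
&\le\bE\big[U_{e\eta}(Y)-U_\eta(Y)\big]+Cd^{-1/8}\le Cd^{-1/12}.
\end{align*}
By \eqref{convex}, the second bracket has mean at most $Cd^{-1/12}(s+\log d)\to0$. This proves \eqref{goal}.
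\end{proof}

\section{Proof of Theorem \ref{main}}\label{mainproof}

Suppose $d\log(e/\la)\to\infty$. Every subsequence has a further subsequence on which $d$ is bounded or tends to infinity. Theorems \ref{bounded} and \ref{growing} then give $U_0(X)\approx U_0(Y)$, and \eqref{girko} gives $\mu_X\sim\mu_Y$.

Conversely, suppose $d\log(e/\la)\le C_0$ along a subsequence, with $C_0\ge1$. Since $d\ge1/n$, we have $\log(e/\la)\le C_0n$. Let
\[
\ell=\min\big(n,\lceil\log(e/\la)\rceil\big).
\]
Take $M$ to be the direct sum of $\lfloor n/\ell\rfloor$ nilpotent Jordan blocks of size $\ell$, and one shorter block if necessary. The blocks of size $\ell$ cover at least half of the indices.

\emph{Sparse noise leaves an atom at $0$.} The rows of a given block contain no nonzero entry of $A$ with probability at least
\begin{equation}\label{untouched}
(1-p)^{\ell n}\ge e^{-2d\ell}\ge e^{-4C_0}.
\end{equation}
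Let $S$ be the union of these untouched blocks. The rows of $X$ indexed by $S$ vanish outside the columns indexed by $S$, and $X_{SS}$ is nilpotent. So $0$ is an eigenvalue of $X$ with multiplicity at least $|S|$, and
\[
\bE\mu_X(\{0\})\ge\tfrac12e^{-4C_0}.
\]

\emph{Dense noise does not.} At most $2n/\ell$ singular values of $M$ are zero, and the rest equal one. Hence
\[
U_\la(M,0)\ge-\frac2\ell\log\frac1\la\ge-2C_0 .
\]
By \eqref{lip} and Lemma \ref{dense},
\[
\bE\int\log|z|\,d\mu_Y=\bE U_0(Y,0)\ge-2C_0-\tfrac52 .
\]
Also $\bE\int\log_+|z|\,d\mu_Y\le\bE\|Y\|_{HS}^2/n\le2$. Thus $\bE\int\log_-|z|\,d\mu_Y\le2C_0+5$, and for $0<\rho<1$,
\[
\bE\mu_Y(\{|z|\le\rho\})\le\frac{2C_0+5}{\log(1/\rho)} .
\]
Fix $\rho$ so that this is at most $\frac14e^{-4C_0}$. Let $f:\bC\to[0,1]$ be continuous and supported in $|z|\le\rho$, with $f(0)=1$. The bounded random variable $\int f\,d\mu_X-\int f\,d\mu_Y$ has mean at least $\frac14e^{-4C_0}$ along the subsequence. It therefore does not tend to zero in probability.\qed

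\begin{remark}
The condition $n^2p\gg k$ in Corollary \ref{lowrank} cannot be relaxed either. Suppose $k$ divides $n$. Let $M$ consist of $k$ Jordan blocks of size $n/k$, and let $W$ consist of the corresponding cyclic shifts. Then $\mu_W$ lives on the unit circle. But as in \eqref{untouched}, $\bE\mu_{M+\la A}(\{0\})\ge\exp(-2n^2p/k)$.
\end{remark}

\section{Discussion on the Critical Window}

For a given $M$, the two bounds in Theorem \ref{level} agree at most sparsities. Fix $n$, $M$, $\la$ and $\omega\ge2$, and let $p$ run over the powers of two between $n^{-2}$ and $n^{-1}$. Each cutoff lies in at most $2\log_2\omega+1$ of the intervals $[\theta_-,\theta_+]$. By monotonicity and \eqref{crude},
\[
\sum_p\av{U_{\theta_+}(M)-U_{\theta_-}(M)}_\Omega\le CK(M)\log\omega .
\]
The sum has about $\log_2n$ terms. If $\omega$ grows slowly, all but a vanishing fraction of them are $o(1)$. In this sense Theorem \ref{level} answers, for eigenvalue distributions, the question in \cite{Zen22} of how the effect of sparse noise depends on $M$. It makes no claim about the least singular value at a prescribed $z$, or about eigenvector condition numbers.

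We have not treated laws of $\xi$ with atoms. For these, \eqref{noharm} fails, because one entry can cancel the determinant exactly. We have also not identified the spectrum at the exceptional sparsities, where the two bounds differ. For Jordan blocks of size $\ell$ this happens when $np\ell$ is of order one, which is the scale at which the random entries start to link the blocks into long cycles. This leaves the following question.
\begin{quote}
If $n^{-2}\ll p\ll n^{-1}$, is $\mu_{M+A}$ asymptotically deterministic for every tame $M$?
\end{quote}

\end{document}
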